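\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rem}{\operatorname{rem}}
\newcommand{\B}{\mathbb B}
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}
\newcommand{\Hc}{\mathcal H}

\begin{document}

\title{\bf Amplified Partition Averaging and a Universal Elbow for Smooth Density Functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We introduce a signed form of averaging over partitions of the data. When used to estimate the nonlinear part of a functional near a pilot density, it divides the whole error of an arbitrary estimator, bias included, by the number of groups. We deduce that for infinitely differentiable functionals of a positive density on $[0,1]^d$, a rate of convergence implies efficiency. If some estimator attains the rate $n^{-1/2}$ over H\"older densities of order $s$, then the information bound is attained at every density of higher order. The given estimator need not be regular or have a limit distribution. More generally, when the influence function is continuous, the rate $n^{-\alpha}$ at order $s$ implies uniform efficiency at every order $t>s+(1/2-\alpha)(2s+d)$, and this bound is sharp for all $s$, $\alpha$ and $d$. Every such functional therefore has an elbow like the one Bickel and Ritov found for $\int f^2$. Above one critical smoothness efficient estimation is possible, and below it the minimax rate is slower than $n^{-1/2}$ by a power of $n$. Neither infinite differentiability nor the linear structure of the model can be dropped.
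\end{abstract}

\section{Introduction}

Splitting a sample into groups and averaging the group estimates is a standard response to data that are too large to handle at once. The device is usually seen as a compromise, but it can also improve on the full-sample estimate. This happens for cross-validation bandwidths (Marron, 1987; Hall and Robinson, 2009; Barreiro-Ures et al., 2021) and, at a fixed distribution, for isotonic estimators (Banerjee et al., 2019). Bhattacharya and Hart (2016) showed that repeating the split brings a second gain. With $p$ groups, one partition divides the standard deviation of a group's cross-validation bandwidth by $\sqrt p$, whereas many partitions divide it by $p$. Vogel et al.\ (2019) study the same effect for U-statistics. Bhattacharya and Hart suggested that divide-and-conquer has a statistical role as well as a computational one. The obstacle to such a role is bias: an average of group estimates has the bias of a single group, however many partitions are used.

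In this article we remove that obstacle and use the result to answer a general question about information bounds. A finite information bound need not be attainable (Ritov and Bickel, 1990). For $\int f^2$, and for the functional $\int (f'')^2$ that determines the optimal bandwidth, Bickel and Ritov (1988) found an {\it elbow}. Above a critical smoothness of $f$ the bound is attained, and below it even the rate $n^{-1/2}$ is out of reach. The same pattern appears for integral functionals (Birg\'e and Massart, 1995; Laurent, 1996), for quadratic functionals over Besov bodies (Cai and Low, 2005) and for missing data problems (Robins et al., 2008). In none of these is there an interval of smoothness on which the rate is attainable but the bound is not. Each time, this was established by analyzing an estimator built for the problem.

Existing general theory does not explain the pattern. The criterion of Klaassen (1987) requires, besides a root-$n$ consistent estimator, a root-$n$ unbiased estimator of the influence function. The one-step correction requires a pilot converging faster than $n^{-1/4}$. Higher order bias reduction for smooth functionals (Ibragimov et al., 1986; Koltchinskii and Li, 2023; Chang and Kuchibhotla, 2026) gives sufficient conditions in terms of dimension or width. These can be sharp for the worst functional in a class, but they need not locate the threshold of a given one. To our knowledge it was not known whether the threshold for the rate and the threshold for efficiency must agree.

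We prove that they agree for every infinitely differentiable functional of a positive H\"older density (Theorem 4). We also prove that when the influence function is continuous, the minimax exponent falls away at least linearly below the common threshold (Theorem 5). The proof never identifies the threshold. It takes an arbitrary estimator, known only through its rate, and in effect runs it on densities whose departure from a pilot estimate has been magnified. Magnification requires signed weights, which can inflate the variance in one group exponentially, and averaging over all partitions removes the inflation. The resulting estimators are in general too expensive to compute, so the theorems describe what is statistically attainable.

\section{Methodology}

\subsection{Amplified partition averaging}

Let $X_1,\ldots,X_n$ be a random sample from a distribution $F$. Let $T$ be a bounded symmetric statistic of $m\le n$ observations, and put $p=n/m$. When $p$ is an integer, averaging $T$ over the groups of all partitions is the same as averaging it over all subsets of size $m$. We use the second description, which makes sense for any $p$.

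Let $Ah(x)=\int h(y)A(x,dy)$, where $A$ is a signed kernel of uniformly bounded total variation with $A1=1$. Write $A^{\otimes m}T$ for the result of applying $A$ to each argument of $T$. The {\it amplified average} of $T$ is
\begin{equation}\label{U}
U=\binom nm^{-1}\sum_{i_1<\cdots<i_m}(A^{\otimes m}T)(X_{i_1},\ldots,X_{i_m}).
\end{equation}

\medskip\noindent
{\bf Theorem 1.} \ {\it Suppose that $G$ is a probability distribution and that, for all bounded measurable $h$,
\begin{equation}\label{Acond}
E_F(Ah)=E_G(h)\quad\mbox{and}\quad \Var_F(Ah)\le a\Var_G(h).
\end{equation}
If $p\ge a$, then $E_F(U)=E_G(T)$ and $\Var_F(U)\le (a/p)\Var_G(T)$.}

\medskip
Our main example is as follows. Let $F$ have density $f$ with respect to a probability measure $\mu$, let $f_0$ be a known density, and define
\begin{equation}\label{Az}
A_zh(x)=zh(x)+(1-z)\int hf_0\,d\mu .
\end{equation}
If $g=f_0+z(f-f_0)$ satisfies $g\ge f/2$, then (\ref{Acond}) holds for the distribution with density $g$, with $a=2z^2$. For $0\le z\le1$, the kernel $A_z$ replaces an observation, with probability $1-z$, by a draw from $f_0$. For $z>1$ it corresponds to no sampling scheme. Nevertheless, as far as mean squared error is concerned, $n$ observations from $f$ do the work of $n/(2z^2)$ observations from $g$, which is $z$ times as far from $f_0$. In a Gaussian shift model one achieves this by rescaling the observation. Theorem 1 is a substitute for rescaling in a random sample.

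The ingredients are classical. The proof uses the decomposition of Hoeffding (1948), and $A_z^{\otimes m}$ is the noise operator (O'Donnell, 2014) with a parameter larger than one. Extrapolation beyond the sampling schemes that can be realized goes back to Good and Toulmin (1956) and Cook and Stefanski (1994). The weights in the next subsection are of the generalized jackknife type (Schucany et al., 1971).

\subsection{Dividing the bias by the number of groups}

Let $\B$ be a normed linear space of bounded measurable functions $u$ with $\int u\,d\mu=0$ and $\sup|u|\le\|u\|$. Our model is
$$
\F=\{f\in 1+\B:\ \inf f>0\}.
$$
We call such a model {\it flat}. The space $\B$ may express smoothness, and also linear restrictions such as symmetry or a known marginal. Derivatives of a functional $\theta:\F\to\mathbb R$ are in the Fr\'echet sense, and {\it smooth} means infinitely differentiable.

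The difficult part of $\theta(f)$ is its nonlinear part about a given $f_0$,
$$
\xi(f,f_0)=\theta(f)-\theta(f_0)-\theta'(f_0)(f-f_0).
$$
Magnifying $f-f_0$ by a factor $\lambda$ magnifies the leading term of $\xi$ by $\lambda^2$. We therefore estimate $\theta$ at magnified densities and interpolate back. Fix an integer $r\ge2$ and a number $\lambda\ge1$. Let $\ell_0,\ldots,\ell_{r-1}$ be the Lagrange basis polynomials for the nodes $0,\ldots,r-1$, and let $U_j$ be (\ref{U}) with $A=A_{j\lambda}$. Define
\begin{equation}\label{xihat}
\hat\xi=\sum_{j=0}^{r-1}c_jU_j,\qquad c_j=\ell_j(1/\lambda)-\ell_j(0)-\ell_j'(0)/\lambda .
\end{equation}

\medskip\noindent
{\bf Theorem 2.} \ {\it Let $f_0\in\F$ and $0<\rho\le\frac13\inf f_0$, and let $\theta$ be $r$ times continuously differentiable. Suppose that $\|\theta^{(r)}(g)\|\le M_r$ and $E_g\{T-\theta(g)\}^2\le R^2$ whenever $\|g-f_0\|\le\rho$. If $\|f-f_0\|\le\epsilon$, $r\lambda\epsilon\le\rho$ and $p\ge2r^2\lambda^2$, then
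$$
\left[E_f\{\hat\xi-\xi(f,f_0)\}^2\right]^{1/2}\le C_r\left(\frac{R}{\lambda^2}+M_r\lambda^{r-2}\epsilon^r\right),
$$
where $C_r$ depends only on $r$.}

\medskip
When $p$ is of order $\lambda^2$, the first term is of order $R/p$, even if the error $R$ consists entirely of bias. If $T$ has rate $m^{-1/2}$, this term is of order $(np)^{-1/2}$, which is $o(n^{-1/2})$ as soon as $p\to\infty$.

\subsection{From a rate to efficiency}

Suppose that $\theta'(f)$ is continuous for the $L^2(\mu)$ norm. The {\it efficient influence function} $\psi_f$ is then the unique element of the $L^2$ closure of $\{u/f:u\in\B\}$ such that $\theta'(f)u=\int\psi_fu\,d\mu$ for all $u\in\B$. It has mean zero under $f$, and its variance is the information bound. For an estimator $\hat\theta$ put
$$
\rem_n(f)=\Big[E_f\Big\{\hat\theta-\theta(f)-\frac1n\sum_{i=1}^n\psi_f(X_i)\Big\}^2\Big]^{1/2}.
$$
We call $\hat\theta$ {\it efficient} at $f$ if $\rem_n(f)=o(n^{-1/2})$, and {\it uniformly efficient} on a set if this holds uniformly there. An efficient estimator is regular and asymptotically normal, with variance equal to the bound (van der Vaart, 1998, Lemma 25.23).

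Given a sequence $T_k$ of estimators of $\theta$ and a pilot density estimator, we proceed as follows:
\begin{itemize}
\item Compute the pilot $\tilde f$ from $n_0=\lceil n/\log n\rceil$ observations. Put $n_1=n-n_0$ and $m=\lfloor n_1/(2r^2\lambda^2)\rfloor$.
\item Define a statistic $T$ of $m$ observations. Let $b$ be the least odd integer above $16\log m$, and take the median of $T_{\lfloor m/b\rfloor}$ over $b$ disjoint blocks. Truncate it at a bound for $|\theta|$, and average over the orderings of the $m$ observations.
\item Compute (\ref{xihat}) from the remaining $n_1$ observations, with $f_0=\tilde f$. Truncate it to $[-1,1]$ and call the result $\bar\xi$.
\item Return $\hat\theta=\theta(\tilde f)+n_1^{-1}\sum_{i>n_0}\psi_{\tilde f}(X_i)+\bar\xi$.
\end{itemize}
For $r=2$ the weights $c_j$ vanish, and $\hat\theta$ is the usual one-step estimator.

\medskip\noindent
{\bf Theorem 3.} \ {\it Let $\C\subset\F$ be compact and let $\theta$ be $r$ times continuously differentiable. Suppose that $f\mapsto\psi_f$ exists on $\C$ and is continuous into $L^2(\mu)$. Assume the following, for some $0\le\alpha\le1/2$ and $0<\gamma<1/2$:\\
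(1) There are $M,\rho>0$ such that, for all large $k$, $P_g\{|T_k-\theta(g)|>Mk^{-\alpha}\}\le1/4$ for every $g\in\F$ within distance $\rho$ of $\C$.\\
(2) The pilot $\tilde f_k$ based on $k$ observations takes countably many values, all in $\C$, and $\sup_{f\in\C}P_f(\|\tilde f_k-f\|>k^{-\gamma})=O(k^{-2})$.\\
If $1\le\lambda=o\{(n/\log n)^\gamma\}$, then
\begin{equation}\label{master}
\sup_{f\in\C}\rem_n(f)=o(n^{-1/2})+O\Big\{\lambda^{2\alpha-2}\Big(\frac{\log n}{n}\Big)^{\alpha}+\lambda^{r-2}\Big(\frac{\log n}{n}\Big)^{r\gamma}\Big\}.
\end{equation}
In particular:\\
(a) If $\alpha=1/2$ and $\gamma>1/(2r)$, then $\lambda=\log n$ makes $\hat\theta$ uniformly efficient on $\C$.\\
(b) If $\theta$ is smooth and $\beta<1-(1-\alpha)(1-2\gamma)$, then $r$ and $\lambda$ can be chosen so that $\sup_{f\in\C}\rem_n(f)=o(n^{-1/2})+O(n^{-\beta})$.}

\medskip
Thus, for a smooth functional that has a root-$n$ estimator, the familiar $n^{-1/4}$ condition on the pilot may be replaced by any polynomial rate.

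\subsection{H\"older densities and the elbow}

Now let $\mu$ be Lebesgue measure on $[0,1]^d$. For $s>0$, let $C^s$ consist of the functions whose derivatives of order $\lceil s\rceil-1$ are H\"older continuous with exponent $s+1-\lceil s\rceil$, with the usual norm. Let $C^0$ be the continuous functions with the supremum norm. Define
$$
\Hc(s,L)=\Big\{f:\ \int f=1,\ \ f\ge1/L,\ \ \|f\|_{C^s}\le L\Big\},\qquad \Hc(s)=\bigcup_{L\ge2}\Hc(s,L).
$$
Then $\Hc(s)$ is a flat model under the $C^s$ norm. Entropy and mutual information are smooth on $\Hc(0)$. Integrals of smooth functions of $f$ and its derivatives of order less than $s$ are smooth on $\Hc(s)$. Smoothness is preserved by composition and by the implicit function theorem, so no explicit formula for $\theta$ is needed.

We say that the rate $n^{-\alpha}$ is {\it attainable at $s$} if for each $L$ there are a constant $M$ and estimators $T_n$ such that, for all large $n$,
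$$
\sup_{f\in\Hc(s,L)}P_f\{|T_n-\theta(f)|>Mn^{-\alpha}\}\le1/4 .
$$
We say that $\psi$ is {\it continuous} on $\Hc(t,L)$ if $f\mapsto\psi_f$ exists there and is continuous from the supremum norm to $L^2$.

\medskip\noindent
{\bf Theorem 4.} \ {\it Let $s\ge0$ and let $\theta$ be smooth on $\Hc(s)$.\\
(a) Suppose that the rate $n^{-1/2}$ is attainable at $s$. Then $\psi_f$ exists for every $f\in\Hc(s)$, and a single estimator is efficient at every $f\in\bigcup_{t>s}\Hc(t)$.\\
(b) Suppose that the rate $n^{-\alpha}$ is attainable at $s$, where $0\le\alpha\le1/2$, and that $\psi$ is continuous on $\Hc(t,L)$, where $t>s$. For every
$$
\beta<1-(1-\alpha)\frac{2s+d}{2t+d}
$$
there is an estimator with $\rem_n(f)=o(n^{-1/2})+O(n^{-\beta})$ uniformly on $\Hc(t,L)$. In particular, a uniformly efficient estimator exists if}
\begin{equation}\label{line}
t>s+(1/2-\alpha)(2s+d).
\end{equation}

\medskip
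Continuity of $\psi$ is necessary for uniform efficiency. Indeed, uniform efficiency makes $\psi_f$ the uniform $L^2$ limit of $x\mapsto\sum_i\{E_f(\hat\theta\mid X_i=x)-E_f\hat\theta\}$, and this function depends continuously on $f$. So at $\alpha=1/2$, part (b) says that two necessary conditions for uniform efficiency become sufficient after an arbitrarily small increase in smoothness. At $\alpha=0$, condition (\ref{line}) reduces to the one-step condition $t>2s+d/2$.

The {\it minimax exponent} $\alpha(s)$ is the supremum of those $\alpha\in[0,1/2]$ for which $n^{-\alpha}$ is attainable at $s$. It is nondecreasing in $s$.

\medskip\noindent
{\bf Theorem 5.} \ {\it Let $\theta$ be smooth on $\Hc(s_0)$, and let $\psi$ be continuous on $\Hc(t,L)$ for all $t>s_0$ and all $L$. Then
\begin{equation}\label{mono}
1-\alpha(t)\le\max\Big[\frac12,\ \{1-\alpha(s)\}\frac{2s+d}{2t+d}\Big],\qquad s_0<s<t .
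\end{equation}
Furthermore, there is a number $s^*\in[s_0,\,2s_0+d/2]$ with the following properties:\\
(a) A single estimator is uniformly efficient on $\Hc(t,L)$ for every $t>s^*$ and every $L$.\\
(b) For $s_0<s<s^*$,}
$$
\alpha(s)\le\frac12-\frac{s^*-s}{2s+d}.
$$

\medskip
For these functionals there is thus no interval of smoothness on which the rate is $n^{-1/2}$ with an excess constant, and none on which it is $n^{-1/2}$ times a positive power of $\log n$. Nor can the exponent approach $1/2$ tangentially.

\subsection{Covariates with an arbitrary distribution}

Only the part of the model that is magnified needs to be flat. Suppose we observe pairs $(W,X)$, where $W$ has an unknown distribution $\nu$ from an arbitrary family $\mathcal V$, and $X$ has conditional density $f(x|w)$ with respect to $\mu$. Define $\B$ and $\F$ as before, now requiring $\int u(x|w)\mu(dx)=0$ for every $w$. For a bounded vector function $Y=Y(X)$, let $y_f(w)=E_f(Y|W=w)$, and put
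$$
\theta(\nu,f)=\int\Gamma\{y_f(w)\}\,\nu(dw),\qquad
\Psi_f=\Gamma\{y_f(W)\}+\nabla\Gamma\{y_f(W)\}^{T}\{Y-y_f(W)\}.
$$
The efficient influence function in the nonparametric model is $\Psi_f-\theta(\nu,f)$. Expected conditional covariances have this form. So does the average effect of a binary treatment $Z$ on a bounded outcome $V$, with $Y=(Z,ZV,(1-Z)V)$ and $\Gamma(y)=y_2/y_1-y_3/(1-y_1)$.

\medskip\noindent
{\bf Theorem 6.} \ {\it Let $\C\subset\F$ be compact, and let conditions (1) and (2) of Theorem 3 hold uniformly in $\nu\in\mathcal V$. Suppose that $\Gamma$ and each of its derivatives are bounded on an open set containing $y_g(w)$ for all $w$ and all $g$ within distance $\rho$ of $\C$. Then conclusion (b) of Theorem 3 holds for a suitable estimator, uniformly on $\mathcal V\times\C$, with $\Psi_f-\theta(\nu,f)$ in place of $\psi_f$.}

\section{Counterexamples}

We now show that the bound (\ref{line}) is sharp and that the main assumptions are needed. Say that {\it efficiency fails at $t$} if the efficient influence function is continuous on every $\Hc(t,L)$ and yet no estimator is uniformly efficient on $\Hc(t,2)$.

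\medskip\noindent
{\bf Theorem 7.} \ {\it Let $d\ge1$ and $s\ge0$.\\
(a) Let $0\le\alpha<1/2$ and $s<t<s+(1/2-\alpha)(2s+d)$, or let $\alpha=1/2$ and $t=s>0$. There is a continuous quadratic functional on $C^s$ for which $n^{-\alpha}$ is attainable at $s$ and efficiency fails at $t$.\\
(b) For each $r\ge2$ there is an $r$ times continuously differentiable functional on $\Hc(s)$ for which $n^{-1/2}$ is attainable at $s$ and efficiency fails at $t=s+d/(4r)$.\\
(c) Let $\theta(f)=\int f^2$, and let each $X_i$ be accompanied by an independent observation $Y_i\sim N(\theta(f),1)$. In this model $n^{-1/2}$ is attainable at every $s\ge0$, and efficiency fails at $t=d/4$.}

\medskip
By (a), the right-hand side of (\ref{line}) cannot be lowered, and efficiency can fail at the elbow itself. For a functional with only $r$ derivatives and a continuous $\psi$, Theorem 3(a) and Lemma \ref{pilot} show that the rate $n^{-1/2}$ at $s$ gives uniform efficiency once $t-s>(2s+d)/(2r-2)$. Together with (b), this shows that the largest possible gap between the two thresholds is of exact order $1/r$. The model in (c) is not flat, and there a gap appears even for a quadratic functional.

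\section{Concluding remarks}

Averaging over all partitions divides the variance of the $k$th Hoeffding component of a statistic by at least $p^k$. The gain found by Bhattacharya and Hart (2016) corresponds to $k=2$. We have used the gain at all orders at once to pay for magnifying the density, and this turns a reduction in variance into a reduction in bias. For smooth functionals of positive H\"older densities, it follows that one locates the efficiency threshold by studying rates alone.

Several questions remain. The average (\ref{U}) has exponentially many terms, and we do not know whether a root-$n$ estimator computable in polynomial time always yields an efficient one computable in polynomial time. Our densities are bounded away from zero, which keeps the magnified densities positive. We have not settled the case of equality in (\ref{line}) when $\alpha<1/2$. Finally, it would be useful to know which curved models, beyond those of Theorem 6, have a single threshold.

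\section{Appendix A}

Throughout, $C$ denotes a constant that may change from line to line and does not depend on $n$, on $f$ in the class considered, or on the resolution $D$ used below.

\medskip\noindent
{\bf Proof of Theorem 1.} For $1\le k\le m$ let
$$
t_k(x_1,\ldots,x_k)=\int T\,d\{(\delta_{x_1}-G)\otimes\cdots\otimes(\delta_{x_k}-G)\otimes G^{m-k}\}.
$$
These functions are bounded and symmetric, and have $G$-mean zero in each argument. At every point,
$$
T(x_1,\ldots,x_m)=E_G(T)+\sum_{k=1}^m\sum_{|S|=k}t_k(x_S),
$$
and $\Var_G(T)=\sum_k\binom mk\int t_k^2\,dG^k$.

Put $\tilde t_k=A^{\otimes k}t_k$. By (\ref{Acond}), $\tilde t_k$ has $F$-mean zero in each argument. Also by (\ref{Acond}), $\int(Ah)^2dF\le a\int h^2dG$ whenever $\int h\,dG=0$. Applying $A$ in one argument preserves the zero $G$-means in the others, so we may use this inequality one argument at a time. This gives
$$
\int\tilde t_k^{\,2}\,dF^k\le a^k\int t_k^2\,dG^k .
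$$
Each $k$-subset of $\{1,\ldots,n\}$ lies in a fraction $\binom mk/\binom nk$ of the $m$-subsets. Since $A1=1$, it follows that
$$
U=E_G(T)+\sum_{k=1}^m\binom mk\binom nk^{-1}\sum_{S\subset\{1,\ldots,n\},\,|S|=k}\tilde t_k(X_S).
$$
Under $F$ the summands have mean zero and are uncorrelated. Hence $E_F(U)=E_G(T)$. Using $\binom mk/\binom nk\le p^{-k}$ and $a\le p$,
$$
\Var_F(U)=\sum_{k=1}^m\binom mk^2\binom nk^{-1}\int\tilde t_k^{\,2}\,dF^k
\le\sum_{k=1}^m\Big(\frac ap\Big)^k\binom mk\int t_k^2\,dG^k\le\frac ap\Var_G(T).
$$

\medskip\noindent
{\bf Proof of Theorem 2.} Let $g_z=f_0+z(f-f_0)$ and $\phi(z)=\theta(g_z)$. For $0\le z\le r\lambda$, both $f$ and $g_z$ are within distance $\rho$ of $f_0$, so $f\le f_0+\rho\le2(f_0-\rho)\le2g_z$. Hence
$$
\Var_f(A_zh)=z^2\Var_f(h)\le2z^2\Var_{g_z}(h),
$$
and $2z^2\le p$. By Theorem 1, $U_j$ has the mean that $T$ has under $g_{j\lambda}$, and its variance is no larger. Therefore
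\begin{equation}\label{Uj}
E_f\{U_j-\phi(j\lambda)\}^2\le R^2 .
\end{equation}

Taylor's theorem applied to $\ell_j$ gives $|c_j|\le C_r\lambda^{-2}$. Any polynomial $\pi$ of degree less than $r$ satisfies $\pi(z)=\sum_j\pi(j\lambda)\ell_j(z/\lambda)$, and so
$$
\sum_jc_j\pi(j\lambda)=\pi(1)-\pi(0)-\pi'(0).
$$
Take $\pi$ to be the Taylor polynomial of $\phi$ at $0$ of degree $r-1$. Then $|\phi(z)-\pi(z)|\le M_r(z\epsilon)^r/r!$ on $[0,r\lambda]$. Since $\xi(f,f_0)=\phi(1)-\phi(0)-\phi'(0)$,
$$
\Big|\xi(f,f_0)-\sum_jc_j\phi(j\lambda)\Big|=\Big|(\phi-\pi)(1)-\sum_jc_j(\phi-\pi)(j\lambda)\Big|\le C_rM_r\lambda^{r-2}\epsilon^r .
$$
The theorem follows from this, (\ref{Uj}) and Minkowski's inequality.

\medskip\noindent
{\bf Proof of Theorem 3.} By compactness, the densities in $\C$ are uniformly bounded above and away from zero. We may decrease $\rho$ so that $3\rho$ is a lower bound for them, and so that $\theta$ and $\theta^{(r)}$ are bounded within distance $\rho$ of $\C$. The truncation level in the definition of $T$ is the bound for $|\theta|$ on this neighborhood.

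By condition (1) and Hoeffding's inequality, the median defining $T$ errs by more than $M\lfloor m/b\rfloor^{-\alpha}$ with probability at most $e^{-b/8}\le m^{-2}$. Truncation and averaging over orderings do not increase mean squared error. Also $m\to\infty$, because $\gamma<1/2$. Hence the root mean squared error of $T$ on the neighborhood is at most
$$
R=C(\log m/m)^\alpha\le C(\lambda^2\log n/n)^\alpha .
$$

Let $P_{n_1}$ be the empirical measure of the last $n_1$ observations and $P_n$ that of all $n$. Since $\theta'(\tilde f)(f-\tilde f)=P_f\psi_{\tilde f}$,
\begin{equation}\label{split}
\hat\theta-\theta(f)=(P_{n_1}-P_f)\psi_{\tilde f}+\{\bar\xi-\xi(f,\tilde f)\}.
\end{equation}
Put $\epsilon=n_0^{-\gamma}$, and let $\mathcal E$ be the event $\|\tilde f-f\|\le\epsilon$. For large $n$ we have $r\lambda\epsilon\le\rho$. We also have $|\xi(f,\tilde f)|\le1$ on $\mathcal E$, so that truncating $\hat\xi$ cannot increase its error there. Apply Theorem 2 conditionally on $\tilde f$. On $\mathcal E$, it bounds the conditional root mean square of the last term in (\ref{split}) by the $O$ term in (\ref{master}). Off $\mathcal E$ that last term is bounded, because $\xi$ is bounded on $\C\times\C$, and $P_f(\mathcal E^c)=O(n_0^{-2})=o(1/n)$.

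It remains to treat the first term in (\ref{split}). The map $f\mapsto\psi_f$ is bounded and uniformly continuous on $\C$. So, uniformly in $f$,
$$
E_f\{(P_{n_1}-P_f)(\psi_{\tilde f}-\psi_f)\}^2\le Cn_1^{-1}E_f\|\psi_{\tilde f}-\psi_f\|_2^2=o(1/n).
$$
Moreover $E_f(P_{n_1}\psi_f-P_n\psi_f)^2=(n_1^{-1}-n^{-1})\Var_f(\psi_f)=o(1/n)$. This proves (\ref{master}), and (a) is immediate.

For (b), note that $1-(1-\alpha)(1-2\gamma)=\alpha+2\gamma(1-\alpha)$. Choose $0<\gamma'<\gamma$ with $\alpha+2\gamma'(1-\alpha)>\beta$, and take $\lambda=n^{\gamma'}$ and $r>1/(\gamma-\gamma')$. The two terms inside the $O$ in (\ref{master}) are then $O(n^{-\beta})$ and $O(1/n)$.

\medskip\noindent
{\bf Proof of Theorem 4.} Let $\B$ be the mean zero functions in $C^s$ and let $\C=\Hc(t,L)$. We use the following standard fact, whose proof is in Appendix B.

\begin{lemma}\label{pilot}
For $0\le s<t$, the set $\Hc(t,L)$ is compact in $C^s$, and condition (2) of Theorem 3 can be met for every $0<\gamma<(t-s)/(2t+d)$.
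\end{lemma}

The densities within distance $1/(2L)$ of $\C$ lie in some $\Hc(s,L')$, so condition (1) holds. As $\gamma$ increases to $(t-s)/(2t+d)$, the quantity $1-2\gamma$ decreases to $(2s+d)/(2t+d)$. Part (b) now follows from Theorem 3(b), since (\ref{line}) says exactly that $\beta$ may exceed $1/2$.

For (a), we first show that $\psi_f$ exists. Let $f\in\Hc(s,L')$ and $u\in\B$ with $\|u\|_2=1$. Put $g_n=f+u/\sqrt{2L'n}$, which lies in $\Hc(s,2L')$ for large $n$. The chi-squared divergence of the $n$-fold product of $g_n$ from that of $f$ is at most $e^{1/2}-1<1$, so their total variation distance is less than $1/2$. Take $T_n$ and $M$ for the class $\Hc(s,2L')$. Under $f$, the event $|T_n-\theta(f)|\le Mn^{-1/2}$ has probability at least $3/4$, and the event $|T_n-\theta(g_n)|\le Mn^{-1/2}$ has probability more than $1/4$. The two events intersect, so $|\theta(g_n)-\theta(f)|\le2Mn^{-1/2}$. Letting $n\to\infty$ gives
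\begin{equation}\label{bounded}
|\theta'(f)u|\le2M\sqrt{2L'}\,\|u\|_2,\qquad f\in\Hc(s,L'),\ u\in\B .
\end{equation}
Thus $\psi_f$ exists and is bounded in $L^2$ on each $\Hc(s,L')$.

Since $\psi$ is not assumed continuous, we regularize it. Fix $t>s$ and $L$. Let $\Pi$ be the $L^2$ projection onto polynomials of degree at most $J=\lceil n^{1+1/t}\rceil$ in each variable. Jackson's theorem gives $\|u-\Pi u\|_2\le CJ^{-t}\|u\|_{C^t}$. The Markov and Nikolskii inequalities give a constant $\kappa$ such that $\|v\|_{C^s}\le Cn^\kappa\|v\|_2$ for all $v$ in the range of $\Pi$ (see Timan, 1963).

Take $\gamma$ as in Lemma \ref{pilot}, $r>1/(2\gamma)$ and $\lambda=\log n$. In the definition of $\hat\theta$, replace $\psi_{\tilde f}$ by $\Pi\psi_{\tilde f}-\int\tilde f\,\Pi\psi_{\tilde f}$. With $u=f-\tilde f$, equation (\ref{split}) becomes
$$
\hat\theta-\theta(f)=(P_{n_1}-P_f)\Pi\psi_{\tilde f}+\int\psi_{\tilde f}\,(\Pi u-u)+\{\bar\xi-\xi(f,\tilde f)\}.
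$$
The middle term is $O(1/n)$. The last term is $o(n^{-1/2})$ in root mean square, since its bound in the proof of Theorem 3 did not involve $\psi$.

To handle the first term, work on $\mathcal E$. Let $v$ be in the range of $\Pi$, with $\int v=0$ and $\|v\|_2=1$, and define
$$
h(z)=\theta'(\tilde f+zu)v,\qquad 0\le z\le\epsilon^{-1/2}.
$$
The densities involved are within distance $\epsilon^{1/2}$ of $\C$. Hence, for large $n$, $|h|\le C$ by (\ref{bounded}), and $|h^{(k)}|\le C_k\epsilon^kn^\kappa$ for each fixed $k$. Fix $k>2\kappa/\gamma$, and let $\pi$ be the Taylor polynomial of $h$ at $0$ of degree $k-1$. On the whole interval, $|h-\pi|\le C_k\epsilon^{k/2}n^\kappa\to0$. So $\pi$ is bounded there, and Markov's inequality for polynomials gives $|\pi'|\le C_k\epsilon^{1/2}$. It follows that
$$
\int(\psi_f-\psi_{\tilde f})v=h(1)-h(0)\to0
$$
uniformly in $v$, $f$ and $\tilde f$. Thus on $\mathcal E$ the function $\Pi(\psi_f-\psi_{\tilde f})$ is within $o(1)$ of a constant in $L^2$, while off $\mathcal E$ its norm is bounded. As in the proof of Theorem 3, we conclude that
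\begin{equation}\label{Pi}
\sup_{f\in\Hc(t,L)}nE_f\{\hat\theta-\theta(f)-(P_n-P_f)\Pi\psi_f\}^2\to0 .
\end{equation}

Finally, at sample size $n$ use the estimator built for $\Hc(s+1/k_n,k_n)$, where $k_n\to\infty$ so slowly that the corresponding left-hand side of (\ref{Pi}) still tends to zero. Each fixed $\Hc(t,L)$ with $t>s$ is contained in these classes for all large $n$. Since $J\ge n$ and polynomials are dense in $L^2$, we have $\Pi\psi_f\to\psi_f$ for each fixed $f$. This proves (a).

\medskip\noindent
{\bf Proof of Theorem 5.} For $s>s_0$, the functional $\theta$ is smooth on $\Hc(s)$. It is bounded on each $\Hc(s,L)$ by compactness, so the exponent $0$ is attainable. If $n^{-\alpha}$ is attainable at $s$, then the estimator of Theorem 4(b) has root mean squared error $O(n^{-1/2}+n^{-\beta})$ on $\Hc(t,L)$. Chebyshev's inequality gives (\ref{mono}).

Define $s^*=\inf\{s>s_0:\alpha(s)=1/2\}$. Using $\alpha(s)\ge0$ in (\ref{mono}) shows that $\alpha(2s+d/2)=1/2$ for every $s>s_0$. Hence $s^*\le2s_0+d/2$.

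If $t>s^*$, choose $s\in(s^*,t)$. Every $\alpha\in[0,1/2)$ is attainable at $s$, and (\ref{line}) holds for $\alpha$ close to $1/2$. So each $\Hc(t,L)$ has a uniformly efficient estimator. Using the one for $\Hc(s^*+1/k_n,k_n)$, with $k_n\to\infty$ slowly, gives (a).

If $s_0<s<t<s^*$, then $\alpha(t)<1/2$, so (\ref{mono}) forces $\{1-\alpha(s)\}(2s+d)>(2t+d)/2$. Letting $t$ increase to $s^*$ gives (b).

\medskip\noindent
{\bf Proof of Theorem 6.} Replace (\ref{Az}) by
$$
A_zh(w,x)=zh(w,x)+(1-z)\int h(w,x')f_0(x'|w)\,\mu(dx'),
$$
which does not depend on $\nu$. Let $F$ and $G$ be the joint distributions determined by $(\nu,f)$ and $(\nu,g_z)$. Then $E_F(A_zh)=E_G(h)$. As in the proof of Theorem 2, $f\le2g_z$ and $f_0\le2g_z$. Applying the triangle and Jensen inequalities to $h-E_G(h)$ gives
$$
\Var_F(A_zh)\le2(|z|+|1-z|)^2\Var_G(h)\le8r^2\lambda^2\Var_G(h),\qquad 0\le z\le(r-1)\lambda .
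$$
Hence Theorem 2 holds for the functional $\theta(\nu,\cdot)$ when $p\ge8r^2\lambda^2$, and we take $m=\lfloor n_1/(8r^2\lambda^2)\rfloor$. This functional and its derivatives are bounded near $\C$, uniformly in $\nu$.

Put $\hat\theta=P_{n_1}\Psi_{\tilde f}+\bar\xi$. Writing $\theta'$ for the derivative in $f$, we have $F\Psi_{\tilde f}=\theta(\nu,\tilde f)+\theta'(\nu,\tilde f)(f-\tilde f)$. So (\ref{split}) holds with first term $(P_{n_1}-F)\Psi_{\tilde f}$. The functions $\Psi_f$, $f\in\C$, are uniformly bounded, and $\sup|\Psi_{\tilde f}-\Psi_f|\le C\epsilon$ on $\mathcal E$. The rest of the proof of Theorem 3 applies unchanged.

\medskip\noindent
{\bf Proof of Theorem 7.} We use the random sign construction familiar from Bickel and Ritov (1988) and Birg\'e and Massart (1995). Fix $t>0$ and $0<\eta\le d/2$, and put $y=2t+d$. Let $\varphi$ be an infinitely differentiable function supported in $(0,1)^d$, with $\int\varphi^2=1$, that is orthogonal to all polynomials of degree at most $t$. The index $D$ runs through $1,2,4,\ldots$. Choose $N_D=\lceil D^{2\eta}\rceil$ of the functions $D^{d/2}\varphi(Dx-i)$, $i\in\{0,\ldots,D-1\}^d$, and call them $\varphi_{Dk}$. For fixed $D$ they are orthonormal. Define
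$$
Q_D(f)=\sum_k\Big(\int f\varphi_{Dk}\Big)^2,\qquad
\hat Q_D=\frac{1}{n(n-1)}\sum_{i\ne j}\sum_k\varphi_{Dk}(X_i)\varphi_{Dk}(X_j).
$$
The $L^2$ gradient of $Q_D$ at $f$ has norm $2Q_D(f)^{1/2}$, and it vanishes at $f=1$. For signs $\omega_k=\pm1$ put
$$
f_\omega=1+cD^{-y/2}\sum_k\omega_k\varphi_{Dk}.
$$
We fix $c>0$ so small that $f_\omega\in\Hc(t,2)$ for all $D$ and $\omega$. Note that $Q_D(f_\omega)\ge c^2D^{2\eta-y}$. The next lemma is proved in Appendix B.

\begin{lemma}\label{bumps}
(i) For $0\le s\le t$, $Q_D(u)\le C\|u\|_{C^s}^2D^{2\eta-2s-d}$.\\
(ii) If $f\le L$, then $[E_f\{\hat Q_D-Q_D(f)\}^2]^{1/2}\le C[\{Q_D(f)/n\}^{1/2}+D^\eta/n]$.\\
(iii) Suppose that the efficient influence function vanishes at $f=1$, and that for some $c'>0$ we have $\theta(f_\omega)-\theta(1)\ge c'D^{-(y-\eta)/2}$ for all $D$ and $\omega$. Then no estimator is uniformly efficient on $\Hc(t,2)$.
\end{lemma}

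{\it Part (a).} Put $x=2s+d$. If $\alpha<1/2$, then $x<y<2(1-\alpha)x$, and we choose $\eta$ so that $y+\eta<2(1-\alpha)x$. If $\alpha=1/2$, then $x=y$, and we take $\eta=d/2$. In both cases $y+\eta<2x$. Define
$$
\theta(f)=\sum_DD^{(y-3\eta)/2}Q_D(f).
$$
By Lemma \ref{bumps}(i), the $D$th term is at most $C\|f\|_{C^s}^2D^{(y+\eta)/2-x}$. So $\theta$ is a continuous quadratic functional on $C^s$. On $\Hc(t,L)$ the gradient of the $D$th term has $L^2$ norm at most $CD^{-\eta/2}$. The gradients therefore converge uniformly, and $\psi$ is continuous. Also $\theta(1)=0$, $\psi_1=0$ and $\theta(f_\omega)\ge c^2D^{-(y-\eta)/2}$. By Lemma \ref{bumps}(iii), efficiency fails at $t$.

Estimate $\theta$ by replacing $Q_D$ with $\hat Q_D$ for $D\le D_n$ and dropping the other terms. On $\Hc(s,L)$ the root mean squared error is at most
$$
CD_n^{(y+\eta)/2-x}+C\sum_{D\le D_n}\big\{D^{(y-\eta-x)/2}n^{-1/2}+D^{(y-\eta)/2}n^{-1}\big\}.
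$$
If $\alpha<1/2$, take $D_n=n^{1/x}$. Each summand is then at most $2D^{(y+\eta-x)/2}n^{-1/2}$, so the bound is $O(n^{(y+\eta)/(2x)-1})=O(n^{-\alpha})$. If $\alpha=1/2$, take $D_n=n^{1/(y-\eta)}$, and the bound is $O(n^{-1/2})$.

{\it Part (b).} Take $\eta=d/2$, so that $(y-\eta)/2=t+d/4$, and define
$$
\theta(f)=\sum_DD^{-t-d/4}\left[1-\exp\{-D^{2t}Q_D(f)\}\right].
$$
The linear map $f\mapsto D^t(\int f\varphi_{Dk})_k$ into Euclidean space has norm at most $CD^{t-s}$ on $C^s$ and norm $D^t$ on $L^2$. Each derivative of $v\mapsto\exp(-|v|^2)$ is bounded, uniformly in the dimension. So for $k\le r$, the $k$th derivative of the $D$th term has norm at most $CD^{-t-d/4+k(t-s)}\le CD^{-t}$. Its gradient has $L^2$ norm at most $CD^{-d/4}$. Hence $\theta$ is $r$ times continuously differentiable and $\psi$ is continuous. Since $\theta(1)=0$, $\psi_1=0$ and $\theta(f_\omega)\ge(1-e^{-c^2})D^{-t-d/4}$, efficiency fails at $t$.

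Estimate $\theta$ by replacing $Q_D$ with $\max(\hat Q_D,0)$ when $D^{t+d/4}\le n^{1/2}$ and dropping the other terms. The dropped terms sum to $O(n^{-1/2})$. By Lemma \ref{bumps}, a retained term has root mean squared error at most
$$
C\big(D^{t-s-d/4}n^{-1/2}+D^{t+d/4}n^{-1}\big)
$$
on $\Hc(s,L)$. These errors sum to $O(n^{-1/2})$, because $t-s<d/4$.

{\it Part (c).} The mean of the $Y_i$ has rate $n^{-1/2}$ for every $f$. Let $\psi_f=2\{f-\theta(f)\}$ and $\sigma_f^2=\Var_f(\psi_f)$. The scores of the model are $h(X)+E_f(\psi_fh)\{Y-\theta(f)\}$, with $h=u/f$. The function
$$
\frac{\psi_f(X)+\sigma_f^2\{Y-\theta(f)\}}{1+\sigma_f^2}
$$
is itself a score, and its covariance with the score indexed by $h$ is $E_f(\psi_fh)$. It is therefore the efficient influence function. It is continuous in $f$ and vanishes at $f=1$.

Take $t=d/4$, $\eta=d/2$ and $n=D^{y-\eta}=D^d$. Then $\theta(f_\omega)-\theta(1)=c^2n^{-1/2}$ for every $\omega$. The $Y_i$ thus multiply the likelihood ratio in the proof of Lemma \ref{bumps}(iii) by an independent factor with second moment $\exp(c^4)$. That proof applies as it stands, and efficiency fails at $d/4$.

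\section{Appendix B}

{\bf Proof of Lemma \ref{pilot}.} We use the interpolation inequality
$$
\|u\|_{C^s}\le C\|u\|_\infty^{1-s/t}\|u\|_{C^t}^{s/t},\qquad 0\le s<t
$$
(H\"ormander, 1976, Appendix A). By the Arzel\`a--Ascoli theorem, $\Hc(t,L)$ is compact in the supremum norm. By the inequality, it is compact in $C^s$.

Given $k$ observations, divide the cube into $D^d$ equal cells, where $D=\lceil k^{1/(2t+d)}\rceil$. Let $\hat f$ be the orthogonal series estimator based on polynomials of degree less than $\lceil t\rceil$ on each cell. Its bias is at most $CD^{-t}$ in the supremum norm. There are $O(D^d)$ orthonormal basis functions, each bounded by $CD^{d/2}$ and with variance at most $L$. Since $D^d\log k=o(k)$, Bernstein's inequality shows that with probability $1-O(k^{-2})$ every empirical coefficient errs by at most $C(\log k/k)^{1/2}$. On this event,
$$
\|\hat f-f\|_\infty\le Ck^{-t/(2t+d)}(\log k)^{1/2}.
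$$
Let $\tilde f_k$ be the point nearest to $\hat f$, in the supremum norm, of a finite $1/k$-net of $\Hc(t,L)$. It satisfies the same bound with a larger constant, and $\|\tilde f_k-f\|_{C^t}\le2L$. The interpolation inequality gives $\|\tilde f_k-f\|_{C^s}\le Ck^{-(t-s)/(2t+d)}(\log k)^{1/2}$, which is at most $k^{-\gamma}$ for large $k$.

\medskip\noindent
{\bf Proof of Lemma \ref{bumps}.} For (i), subtract a Taylor polynomial of $u$ on the support of $\varphi_{Dk}$. This gives $|\int u\varphi_{Dk}|\le C\|u\|_{C^s}D^{-s-d/2}$, and $N_D\le2D^{2\eta}$.

For (ii), $\hat Q_D$ is an unbiased U-statistic. Its kernel has second moment at most $L^2N_D$, and its first projection has second moment at most $LQ_D(f)$. Its variance is therefore at most $4LQ_D(f)/n+2L^2N_D/\{n(n-1)\}$.

For (iii), let $n=\lfloor D^{y-\eta}\rfloor$ and let $\omega$ be uniformly distributed. Let $\Lambda$ be the likelihood ratio of the resulting mixture of $n$-fold products with respect to the uniform distribution. With $\omega'$ an independent copy of $\omega$,
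$$
E_1(\Lambda^2)=E\Big(1+c^2D^{-y}\sum_k\omega_k\omega_k'\Big)^n\le\{\cosh(nc^2D^{-y})\}^{N_D}\le\exp(n^2c^4D^{-2y}N_D/2)\le e^{c^4}.
$$
Suppose that $\hat\theta$ is uniformly efficient. Then $E_1\{\hat\theta-\theta(1)\}^2=o(1/n)$, so the Cauchy--Schwarz inequality gives $E_1[\Lambda\{\hat\theta-\theta(1)\}]=o(n^{-1/2})$. On the other hand, the bias of $\hat\theta$ is $o(n^{-1/2})$ uniformly over the $f_\omega$. The same expectation is therefore at least $\{c'-o(1)\}n^{-1/2}$. Letting $D\to\infty$ gives a contradiction.

\section*{References}
\begin{list}{}{\leftmargin=2em \itemindent=-2em \itemsep=0pt}\small
\item Banerjee, M., C. Durot, and B. Sen (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. {\it Ann. Statist. 47}, 720--757.
\item Barreiro-Ures, D., R. Cao, M. Francisco-Fern\'andez, and J. D. Hart (2021). Bagging cross-validated bandwidths with application to big data. {\it Biometrika 108}, 981--988.
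\item Bhattacharya, A. and J. D. Hart (2016). Partitioned cross-validation for divide-and-conquer density estimation. arXiv:1609.00065.
\item Bickel, P. J. and Y. Ritov (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. {\it Sankhy\=a A 50}, 381--393.
\item Birg\'e, L. and P. Massart (1995). Estimation of integral functionals of a density. {\it Ann. Statist. 23}, 11--29.
\item Cai, T. T. and M. G. Low (2005). Nonquadratic estimators of a quadratic functional. {\it Ann. Statist. 33}, 2930--2956.
\item Chang, W. and A. K. Kuchibhotla (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
\item Cook, J. R. and L. A. Stefanski (1994). Simulation-extrapolation estimation in parametric measurement error models. {\it J. Amer. Statist. Assoc. 89}, 1314--1328.
\item Good, I. J. and G. H. Toulmin (1956). The number of new species, and the increase in population coverage, when a sample is increased. {\it Biometrika 43}, 45--63.
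\item Hall, P. and A. P. Robinson (2009). Reducing variability of crossvalidation for smoothing-parameter choice. {\it Biometrika 96}, 175--186.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. {\it Ann. Math. Statist. 19}, 293--325.
\item H\"ormander, L. (1976). The boundary problems of physical geodesy. {\it Arch. Rational Mech. Anal. 62}, 1--52.
\item Ibragimov, I. A., A. S. Nemirovskii, and R. Z. Khas'minskii (1986). Some problems on nonparametric estimation in Gaussian white noise. {\it Theory Probab. Appl. 31}, 391--406.
\item Klaassen, C. A. J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. {\it Ann. Statist. 15}, 1548--1562.
\item Koltchinskii, V. and M. Li (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
\item Laurent, B. (1996). Efficient estimation of integral functionals of a density. {\it Ann. Statist. 24}, 659--681.
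\item Marron, J. S. (1987). Partitioned cross-validation. {\it Econometric Rev. 6}, 271--283.
\item O'Donnell, R. (2014). {\it Analysis of Boolean Functions}. Cambridge University Press.
\item Ritov, Y. and P. J. Bickel (1990). Achieving information bounds in non and semiparametric models. {\it Ann. Statist. 18}, 925--938.
\item Robins, J., L. Li, E. Tchetgen, and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. {\it IMS Collections 2}, 335--421.
\item Schucany, W. R., H. L. Gray, and D. B. Owen (1971). On bias reduction in estimation. {\it J. Amer. Statist. Assoc. 66}, 524--533.
\item Timan, A. F. (1963). {\it Theory of Approximation of Functions of a Real Variable}. Pergamon.
\item van der Vaart, A. W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.
\item Vogel, R., A. Bellet, S. Cl\'emen\c{c}on, O. Jelassi, and G. Papa (2019). Trade-offs in large-scale distributed tuplewise estimation and learning. arXiv:1906.09234.
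\end{list}

\end{document}
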